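# Normalised Cut with Any Number of Clusters in Close-to-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for the normalised cut problem with many clusters usually assume that the input is well clustered, or approximate a surrogate such as the kernel $k$-means cost. We give a fast algorithm that does neither. For every fixed $\delta>0$, every graph with polynomially bounded weights, and every $k$, it runs in $\tilde O(m+n^{1+\delta})$ time and returns exactly $k$ clusters whose normalised cut is within a factor
$$O\big(\min\{\sqrt{\log n\log k},\ \log^{3/4}n\}\big)$$
of the optimum. The running time does not depend on $k$, and the same time suffices to treat all values of $k$ at once. For $k=2$ the ratio is the best known in polynomial time. For every $k$ it is below the logarithmic loss of tree embeddings.

## 1 Introduction

The normalised cut problem asks for a partition of a graph into $k$ clusters of minimum average conductance (Shi & Malik, 2000). It is the objective behind spectral clustering, and it can be rewritten as a weighted kernel $k$-means problem (Dhillon et al., 2004). The standard algorithms for both formulations become slow as $k$ grows.

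Jourdan et al. (2025) address this with coresets. They sample a small weighted graph in nearly-linear time, cluster it, and extend the clustering to the input while essentially preserving the approximation ratio. Their ratio refers to the trace form of the objective,
$$\mathrm{Tr}(D^{-1}A)-k+\sum_{i=1}^k\Phi(S_i),$$
where $A$ is a positive semi-definite adjacency matrix, $D$ is the degree matrix and $\Phi$ is conductance. The first two terms do not affect the minimiser, but they do affect ratios. For example, suppose a loopless graph is made positive semi-definite by passing to $(A+D)/2$. These terms then equal $n/2-k$, and for $k\le n/4$ every partition is a $(1+O(k/n))$-approximation.

This leaves open how well the normalised cut itself can be approximated on an arbitrary graph, in time close to the input size and independent of $k$. We show that a sublogarithmic ratio is possible.

### 1.1 Our results

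**Clustering in close-to-linear time.** Theorem 1 gives an $O(\min\{\sqrt{\log n\log k},\log^{3/4}n\})$-approximation with exactly $k$ clusters in $\tilde O(m+n^{1+\delta})$ time. This is nearly linear whenever $m\ge n^{1+\delta}$. No eigenvalue gap or balance condition is needed. General vertex weights are allowed, so the ratio cut objective is also covered.

**All numbers of clusters at once.** Corollary 2 computes, in the same time, $O(\log n)$ families of disjoint sets from which such an approximation can be read off for any $k$.

**Techniques.** The algorithm enlarges a family of disjoint clusters in $O(\log k)$ rounds. In Section 4, we use flows to build an implicit spectral embedding orthogonal to the clusters already found. In Section 5, we round it to a constant fraction of the missing clusters. Neither step computes eigenvectors or treats clusters one at a time. In Section 6, we merge the new clusters with the old ones and show that the losses over all rounds add up to a constant factor.

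The results are theoretical. The constant in the ratio grows exponentially with $1/\delta$, and we report no experiments.

## 2 Related work

For $k=2$, the problem is sparsest cut. Arora et al. (2009) gave an $O(\sqrt{\log n})$-approximation. Sherman (2009), building on Arora & Kale (2016), obtained this ratio with $\tilde O(n^\delta)$ maximum flows, and Henzinger et al. (2026) obtained it with vertex weights in $\tilde O(m+n^{1+\delta})$ time. Approximating uniform sparsest cut within any constant is NP-hard (OpenAI, 2026).

For general $k$, Louis & Makarychev (2014) round a semi-definite program to approximate the largest conductance within $O_\varepsilon(\sqrt{\log n\log k})$, but they return only $(1-\varepsilon)k$ clusters. One can keep $k$ exact by reducing to trees. This loses $\Theta(\log n)$ in polynomial time (Räcke, 2008), and the trees of Henzinger et al. (2026) lose $O(\log^{3/2}n\log\log n)$ within our time bound. Hanauer et al. (2024) develop a practical tree-based method. We know of no published polynomial-time algorithm with ratio $o(\log n)$ for all $k$.

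Spectral methods give guarantees of a different kind. Peng et al. (2017) and Macgregor (2023) give fast algorithms for well-clustered graphs. Higher-order Cheeger inequalities (Lee et al., 2014) hold for all graphs but lose a square root. Li (2026) proves the sharp inequality for exactly $k$ sets by enlarging a family over $O(\log k)$ rounds, and we borrow this outline.

Several other ingredients are adapted from earlier work. Section 4 follows the primal-dual method of Arora & Kale (2016) and detects far pairs by random projections, as in Indyk (2003). The smoothing in Section 5.1 combines the extension argument of Johnson & Lindenstrauss (1984) with the use of concentration by Arora et al. (2009) and Naor et al. (2005). Lemma 5.2 is a form of orthogonal separator (Chlamtáč et al., 2006), implemented with the exponential shifts of Miller et al. (2013). Lemma 5.3 is a fast version of the principle of Arora et al. (2010) that many small eigenvalues force a small sparse cut. The clean-up step in Section 6 is that of Lang & Rao (2004).

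## 3 Preliminaries

Let $G=(V,E)$ have $n$ vertices and $m$ edges. The edge weights $w_e$ and vertex weights $\mu_u$ are integers in $[1,n^c]$, for a constant $c$. For the normalised cut, $\mu_u$ is the weighted degree. We write $w(S,T)$ for the weight between disjoint sets $S$ and $T$, and put $\partial S=w(S,V\setminus S)$ and $\Phi(S)=\partial S/\mu(S)$. A *family* is a collection of disjoint nonempty subsets of $V$.

**Definition 1 (Normalised cut).** For a partition $\Pi$ of $V$ into $k$ nonempty sets, $\mathrm{NC}(\Pi)=\frac1k\sum_{S\in\Pi}\Phi(S)$. Its minimum is $\mathrm{OPT}_k$.

**Definition 2 (Feasible triples).** For a family $\mathcal F$, an integer $r\ge1$ and $\lambda>0$, the triple $(\mathcal F,r,\lambda)$ is *feasible* if some family of $|\mathcal F|+r$ sets has all conductances at most $\lambda$. That family need not be related to $\mathcal F$.

**Definition 3 (Fresh sets).** A set $T$ *swallows* $F$ if $\mu(F\setminus T)\le\kappa\mu(F)$, where $\kappa>0$ is a constant fixed in Section 5.3. The set $T$ is *fresh* for $\mathcal F$ if the members of $\mathcal F$ that it swallows have total weight at most $\mu(T)/4$.

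Fix $0<\delta<1/10$ and $2\le k\le n$, and put
$$L=\lceil\ln n\rceil,\qquad \alpha_k=\sqrt L\cdot\min\{\sqrt{\ln k},\,L^{1/4}\},\qquad \eta=10^{-3}.$$
Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $c$ and $\delta$, except that those in exponents of $n$ depend only on $c$. We assume that $n$ is large in terms of $c$ and $\delta$, and that $\lambda$ and $1/\lambda$ are $n^{O(1)}$. We count arithmetic operations and allow Gaussian and exponential samples.

We use the following known results, for polynomially bounded inputs.

1. In $\tilde O(m)$ time one can find, with high probability, a graph with $O(n\log n)$ edges that preserves all cuts within a factor 2 (Benczúr & Karger, 2015). We apply this first, round the weights up to integers, and keep $\mu$. **From now on, $m=O(n\log n)$.**
2. Minimum cuts and minimum-cost flows take $m^{1+o(1)}$ time (Chen et al., 2022). Optimal dual solutions follow from shortest paths in the residual graph (Bernstein et al., 2022). The endpoints and values of a decomposition into $O(m+n)$ paths take nearly-linear time (Sleator & Tarjan, 1983).
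3. Symmetric diagonally dominant systems can be solved to inverse-polynomial accuracy in nearly-linear time (Spielman & Teng, 2014).
4. If $g$ is a standard Gaussian vector and $f$ is odd and $a$-Lipschitz, then $\mathbb E f(g)^2\le a^2$ and $\Pr[|f(g)|\ge t]\le2e^{-t^2/(2a^2)}$.

## 4 Fast embedding construction

Given a feasible triple, we construct vectors that are spread over $\Omega(r)$ dimensions. We also construct edge lengths of small total cost under which nearby vertices have similar vectors.

**Definition 4 (Embedding).** An *embedding* for $(\mathcal F,r,\lambda)$ consists of vectors $x_u\in\mathbb R^n$, edge lengths $\ell_e$, a set of scales $\tau$, and sets $V_\tau,B_\tau\subseteq V$ for each scale. Any two scales differ by a factor at least 4. All scales and lengths lie in $[n^{-O(1)},n^{O(1)}]$, and the following hold.

- **(E1)** $\sum_u\mu_ux_ux_u^T\preceq I$, $\ \sum_u\mu_u\|x_u\|^2\le r$, and $\sum_{u\in F}\mu_ux_u=0$ for each $F\in\mathcal F$.
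- **(E2)** $\tau\le\|x_u\|\le2.2\tau$ for $u\in V_\tau$, and $\sum_\tau\tau^2\mu(V_\tau)\ge r/80$.
- **(E3)** $\sum_ew_e\ell_e=O(\lambda r)$ and $\sum_\tau\tau^2\mu(B_\tau)\le r/L$.
- **(E4)** If $u\in V_\tau\setminus B_\tau$, $v\notin B_\tau$ and $\mathrm{dist}_\ell(u,v)\le\tau^2/2$, then $\|x_u-x_v\|\le\eta\tau$.

The vectors are stored implicitly. We only require that, for any $g\in\mathbb R^n$, the $n$ products $\langle g,x_u\rangle$ can be computed together in $n^{1+O(\delta)}$ time.

### 4.1 The algorithm

**The vectors.** The algorithm maintains a number $\theta$ and a weighted graph $H$ on $V$ whose edges are routed as flows in $G$. Let $M=\mathrm{diag}(\mu)$, and let $W$ be the orthogonal complement of $\{M^{1/2}\mathbf 1_F:F\in\mathcal F\}$. Let $A_H$ be the compression to $W$ of $M^{-1/2}\mathbf L_HM^{-1/2}$, where $\mathbf L_H$ is the Laplacian of $H$. With $f(t)=\ln(1+e^t)$, define
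$$X=f'(\theta I-A_H),\qquad x_u=\mu_u^{-1/2}X^{1/2}\mathbf 1_u,$$
where $X$ is extended by zero on $W^\perp$. Then $\sum_u\mu_ux_ux_u^T=X\preceq I$, and $\sum_{u\in F}\mu_ux_u=0$ for $F\in\mathcal F$. For every weighted graph $H'$,
$$\mathrm{Tr}(XA_{H'})=\sum_{\{u,v\}}H'_{uv}\|x_u-x_v\|^2.\tag{1}$$

**The scales.** With $O(L)$ Gaussian projections we obtain, with high probability, estimates $a_u\le\|x_u\|\le1.1a_u$. Suppose that $\sum_u\mu_ua_u^2\ge r/8$. Discard the vertices with $a_u^2<1/(40\mu(V))$, which leaves at least $r/10$ of this sum. For each power of two $\tau$, let $V_\tau$ contain the remaining vertices with $a_u\in[\tau,2\tau)$. Keep either the even or the odd powers, whichever gives the larger $\sum_\tau\tau^2\mu(V_\tau)$. This gives (E2). Since $\|x_u\|\le1$, there are $O(L)$ nonempty scales.

**Covering far pairs by few commodities.** Let $\gamma=\eta\sqrt\delta/20$ and $\Delta_\tau=10\gamma\tau\sqrt L$. Draw $\lceil n^\delta L^2\rceil$ Gaussian vectors. For each such $g$, each scale $\tau$, and each integer $a$ with $|a|\le4/\gamma$, create a commodity of scale $\tau$ with
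$$\text{sources }\{u\in V_\tau:\langle g,x_u\rangle\ge a\Delta_\tau\},\qquad\text{sinks }\{v\in V:\langle g,x_v\rangle\le(a-1)\Delta_\tau\}.$$
Let $q=n^{O(\delta)}$ be a fixed upper bound on the number of commodities. With high probability:

- **(C1)** Every source $u$ and sink $v$ of a commodity of scale $\tau$ satisfy $\|x_u-x_v\|\ge\gamma\tau$.
- **(C2)** If $u\in V_\tau$ and $\|x_u-x_v\|>\eta\tau$, then $u$ is a source and $v$ is a sink of some commodity of scale $\tau$.

To see this, note that with high probability $|\langle g,y\rangle|\le10\sqrt L\|y\|$ for all sampled $g$ and all $y$ of the form $x_u$ or $x_u-x_v$. This gives (C1). For a pair as in (C2), the event $\langle g,x_u-x_v\rangle\ge2\Delta_\tau$ has probability at least $\Pr[N(0,1)\ge\sqrt{\delta L}]\ge n^{-\delta}$. It therefore occurs for some sampled $g$, and we take $a=\lfloor\langle g,x_u\rangle/\Delta_\tau\rfloor$.

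**The flow problems.** Given lengths $\ell^0$, we treat each commodity $i$, of scale $\tau_i$, separately. A unit of flow from a source to a sink earns $\tau_i^2$ minus the $\ell^0$-length of its path. Edge $e$ has capacity $w_e$, and vertex $u$ may supply or absorb at most $\lambda L^2\mu_u$. Maximising the profit $P_i$ is a minimum-cost flow problem. Its dual gives $\ell^i\ge0$ and $y^i\ge0$ with
$$\sum_ew_e\ell^i_e+\lambda L^2\sum_u\mu_uy^i_u=P_i,\qquad \mathrm{dist}_{\ell^0+\ell^i}(u,v)+y^i_u+y^i_v\ge\tau_i^2\tag{2}$$
for all sources $u$ and sinks $v$.

Set $C=8/\gamma^2$, $P=C\lambda r$ and $\xi=1/(8qL^2)$.

> **Algorithm 1: Embed$(\mathcal F,r,\lambda)$**
> 1. Let $H$ be empty, $\theta=\theta_0=-L-10$, and $b_e=0$ for all $e\in E$.
> 2. Compute the estimates $a_u$. If $\sum_u\mu_ua_u^2<r/8$, increase $\theta$ by $1/2$ and repeat this step.
> 3. Let $p_e=\exp(b_e)/\sum_{e'}\exp(b_{e'})$. Let $\ell^0_e$ be $Pp_e/w_e$, rounded up to an inverse-polynomial grid fine enough that $\sum_ew_e\ell_e^0\le2P$. Form the scales and commodities, and solve the flow problems.
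> 4. If $\sum_iP_i\le P$, return the vectors, the scales, $\ell=\ell^0+\sum_i\ell^i$, and $B_\tau=\{u:y_u^i\ge\tau^2/4\text{ for some }i\text{ of scale }\tau\}$.
> 5. Otherwise let $\mathrm{val}=\sum_i\tau_i^2\cdot(\text{value of flow }i)$, and multiply all flows by $\xi r/\mathrm{val}$. Decompose them into paths, and let $H'$ join the ends of each path by an edge of the path's value. Add $H'$ to $H$. Increase each $b_e$ by $C\lambda/w_e$ times the total scaled flow on $e$. Go to step 2.

### 4.2 Correctness

We need one matrix inequality, which is proved in Appendix A.

**Lemma 4.1.** If $N$ is symmetric and $0\preceq B\preceq I/4$, then $\mathrm{Tr}f(N-B)\le\mathrm{Tr}f(N)-0.6\,\mathrm{Tr}(f'(N)B)$.

**Lemma 4.2.** If $(\mathcal F,r,\lambda)$ is feasible, then with high probability Algorithm 1 returns an embedding in $n^{1+O(\delta)}$ time.

*Proof.* **The output.** Initially $\mathrm{Tr}X\le ne^{\theta_0}\le r/2$. Each increase of $\theta$ starts with $\mathrm{Tr}X\le r/6$ and multiplies the trace by at most $e^{1/2}$. Adding edges to $H$ cannot increase the trace. Hence $\mathrm{Tr}X\le r/2$ throughout, which completes (E1).

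On termination, (2) gives $\sum_ew_e\ell_e\le3P$ and $\sum_\tau\tau^2\mu(B_\tau)\le4P/(\lambda L^2)\le r/L$. This is (E3). Property (E4) follows from (C2) and (2).

**The number of iterations.** Suppose that step 5 has run $t$ times, and let $\lambda_r$ be the $r$-th smallest eigenvalue of $A_H$ on $W$. We bound $\lambda_r$ from both sides.

In step 5, $\mathrm{val}$ exceeds $P$ plus the $\ell^0$-cost of the flows. So the scaling factor is at most $\xi/(C\lambda)$, and each $b_e$ increases by at most $\xi q\le1$. The $p$-average of these increases is at most $C\lambda\cdot(\xi r/\mathrm{val})\cdot\mathrm{val}/P=\xi$. Thus $\sum_e\exp(b_e)$ grows by a factor at most $1+2\xi$ per iteration. It follows that $H$ is routed in $G$ with congestion at most $(\ln m+2\xi t)/(C\lambda)$.

Let $S_1,\dots,S_{|\mathcal F|+r}$ witness feasibility. For $y=\sum_i\beta_i\mathbf 1_{S_i}$ we have $y^T\mathbf L_Hy\le2\sum_i\beta_i^2\,\partial_HS_i$, and $\partial_HS_i$ is at most the congestion times $\lambda\mu(S_i)$. The span of the vectors $M^{1/2}\mathbf 1_{S_i}$ meets $W$ in dimension at least $r$. Therefore
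$$\lambda_r\le\frac{2(\ln m+2\xi t)}{C}\le\ln m+\frac{\gamma^2\xi t}2.\tag{3}$$

For the other side, let $\Psi=\mathrm{Tr}f(\theta I-A_H)$, with the trace taken on $W$. Initially $\Psi\le1$, and $\partial\Psi/\partial\theta=\mathrm{Tr}X\le r/2$. In step 5, vertex $u$ has degree at most $\xi qL^2\mu_u/C\le\mu_u/8$ in $H'$, so $A_{H'}\preceq I/4$. By (1) and (C1), $\mathrm{Tr}(XA_{H'})\ge\gamma^2\xi r$. Lemma 4.1 and the bound $f(s)\ge\max\{s,0\}$ now give
$$r\max\{\theta-\lambda_r,0\}\le\Psi\le1+\frac r2(\theta-\theta_0)-\frac r2\gamma^2\xi t.\tag{4}$$
The left side is at least $\frac r2(\theta-\lambda_r)$, so $\gamma^2\xi t\le\lambda_r+|\theta_0|+2$. Together with (3), this gives $t=O(L/\xi)=n^{O(\delta)}$ and $\lambda_r=O(L)$. Then (4) gives $\theta=O(L)$, which bounds the repetitions of step 2.

**The cost of an iteration.** The graph $H$ has $n^{1+O(\delta)}$ edges, and $\|\theta I-A_H\|\le n^{O(\delta)}$. Projection onto $W$ takes $O(n)$ time because the members of $\mathcal F$ are disjoint. The function $\sqrt{f'(z)}=(1+e^{-z})^{-1/2}$ is analytic and bounded by 1 on $|\mathrm{Im}\,z|\le\pi/2$. Chebyshev approximation therefore gives a polynomial of degree $n^{O(\delta)}$ that is bounded by 1 on the relevant interval and has any prescribed inverse-polynomial error there.

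We use this polynomial in place of $X^{1/2}$ to define $x_u$. Then (E1) still holds exactly, and the errors in $\mathrm{Tr}X$ and (1) are absorbed by the slack in the constants above. Each projection costs $n^{1+O(\delta)}$ time, as do the $q$ flow problems. ∎

## 5 Rounding the embedding

Fix an embedding with $r\le k$. We turn it into $\Omega(r)$ disjoint fresh sets of conductance $O(\alpha_k\lambda)$.

### 5.1 Normalising and smoothing

**Separating the scales.** Let $Q_\tau=V_\tau\setminus\bigcup_{\tau'\ge\tau}B_{\tau'}$. By (E2) and (E3), $\sum_\tau\tau^2\mu(Q_\tau)\ge r/100$. Choose $\varrho\in[0,1/8]$ uniformly, and put
$$U_\tau=\{u:\mathrm{dist}_\ell(u,Q_\tau)\le\varrho\tau^2\}.$$
These sets are disjoint even for $\varrho=1/8$. Otherwise some $u\in Q_\tau$ and $v\in Q_{\tau'}$, with $\tau'\le\tau/4$, would be within distance $\tau^2/4$. As $v\notin B_\tau$, property (E4) would give $\|x_u-x_v\|\le\eta\tau$, contradicting (E2).

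Each edge can therefore leave $U_\tau$ for at most two fixed scales, with probability at most $8\ell_e/\tau^2$ for each. Hence
$$\mathbb E\sum_\tau\tau^2\,\partial U_\tau\le16\sum_ew_e\ell_e=O(\lambda r).\tag{5}$$

Let $G'$ be the disjoint union of the graphs $G[U_\tau]$, with vertex set $V'$. Give an edge of $G[U_\tau]$ the weight $w'_e=\tau^2w_e$ and the length $d_e=\ell_e/\tau^2$. For $U\subseteq V'$, let $\mathrm{len}(U)$ be the sum of $w'_ed_e$ over the edges of $G'[U]$. Then $\mathrm{len}(V')=O(\lambda r)$.

Call $u\in U_\tau$ *regular* if $u\notin B_\tau$. By (E4), such a vertex has $\|x_u\|\ge\tau/2$. For regular $u$, put $\omega_u=\tau^2\mu_u$ and $z_u=x_u/\|x_u\|$. For the other vertices, put $\omega_u=0$ and $z_u=0$. Then
$$\sum_u\omega_uz_uz_u^T\preceq4I,\qquad r/100\le\omega(V')\le4r.\tag{6}$$

**Smoothed projections.** Let $\Lambda=100\sqrt L$. For $g\in\mathbb R^n$ and $u\in U_\tau$, define
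$$Z_g(u)=\max_{v\in Q_\tau}\Big(\langle g,z_v\rangle-\Lambda\,\frac{\mathrm{dist}_\ell(u,v)}{\tau^2}\Big),\qquad Y_g(u)=\frac{Z_g(u)-Z_{-g}(u)}2 .$$
Computing $Y_g$ takes one projection and two runs of Dijkstra's algorithm per scale, once the norms $\|x_v\|$ are known. The estimates used in place of the exact norms are discussed after the next lemma.

Call $g$ *typical* if $|\langle g,z_v\rangle|\le10\sqrt L$ for all $v$. A Gaussian vector is typical with probability at least $1-n^{-40}$.

**Lemma 5.1.** Let $g$ be a standard Gaussian vector.

(a) $|Y_g(u)-Y_g(v)|\le\Lambda d_e$ for every edge $e=uv$ of $G'$, and $\mathbb EY_g(u)^2\le1$ for every $u\in V'$.

(b) For regular $u$, there is an odd $3\eta$-Lipschitz function $E_u$ such that $Y_g(u)=\langle g,z_u\rangle+E_u(g)$ whenever $g$ is typical.

(c) For regular $u$, $\mathbb E[Y_g(u)\langle g,z_u\rangle]\ge1/2$.

*Proof.* The first claim in (a) is the triangle inequality. The second holds because $g\mapsto Y_g(u)$ is odd and 1-Lipschitz.

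For (b), some vertex of $Q_\tau$ lies within distance $\tau^2/8$ of $u$. So for typical $g$, the maximiser $v$ satisfies
$$\mathrm{dist}_\ell(u,v)/\tau^2\le1/8+20\sqrt L/\Lambda<1/2.$$
By (E4), every $v\in Q_\tau$ within distance $\tau^2/2$ of $u$ has $\|z_v-z_u\|\le2\eta$. Restrict the maximum to these vertices and subtract $\langle g,z_u\rangle$. The result is a maximum of affine functions of $g$ with slopes of norm at most $2\eta$. Let $E_u$ be its odd part.

For (c), Cauchy–Schwarz shows that $E_u$ changes the expectation, from its value 1, by at most $3\eta$. The atypical $g$ change it by $o(1)$. ∎

The algorithm knows the norms only approximately. With $O(L)$ further projections it finds numbers in $[\|x_v\|,(1+\eta)\|x_v\|]$, and it divides by these in the definition of $Z_g$. This shortens each $z_v$ by at most $\eta$. The proof above applies unchanged, with slopes of norm at most $3\eta$.

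### 5.2 Two ways of cutting

The first tool separates vertices whose vectors point in different directions. The second cuts a heavy set into much lighter ones, at a cost that does not grow with the number of pieces. Both are proved in Appendix A. Let $h=\lceil\sqrt L\rceil$.

**Lemma 5.2 (Labelling).** Let $N\le n$ exceed a sufficiently large absolute constant. Using $N$ smoothed projections, we can label $V'$ at random so that:

- the ends of an edge $e$ of $G'$ get different labels with probability $O(\sqrt{L\ln N}\,d_e)$;
- regular $u,v$ with $\langle z_u,z_v\rangle\le1/2$ get the same label with probability at most $N^{-1/6}$.

**Lemma 5.3 (Peeling).** Let $U\subseteq V'$, $R=\omega(U)$, and $2\le K\le\min\{n^\delta,Re^{-4h}\}$. We can find disjoint sets $A_1,A_2,\ldots\subseteq U$ with
$$\omega(A_i)\le3R/K,\qquad\sum_i\omega(A_i)\ge R/2,\qquad\sum_iw'(A_i,U\setminus A_i)=O(L^{3/4})\,\mathrm{len}(U).$$
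With high probability, the running time is $n^{O(\delta)}$ times the size of $G'[U]$.

### 5.3 Finding fresh sets

**Lemma 5.4.** There are constants $c_0\in(0,1)$ and $C_0$ with the following property. Given a feasible triple $(\mathcal F,r,\lambda)$ with $r\le k$, we can find at least $c_0r$ disjoint fresh sets of conductance at most $C_0\alpha_k\lambda$, with high probability and in $n^{1+O(\delta)}$ time.

*Proof.* **The cells.** Start with the single piece $V'$. While some piece has $\omega$-weight $R>e^{5h}$, replace it by the sets of Lemma 5.3 with $K=\min\{n^\delta,Re^{-4h}\}$. The new pieces weigh at most $\max\{3Rn^{-\delta},3e^{4h}\}$, so the recursion has depth $O(1/\delta)$. The final pieces have total weight at least $c_1r$, where $c_1\in(0,1)$ depends only on $\delta$. Each weighs at most $R_1=\min\{4k,e^{5h}\}$.

Set $\kappa=c_1/10^5$ and $C_1=10^4/(\kappa c_1)$. Apply Lemma 5.2 with $N=\lceil(C_1R_1)^6\rceil=n^{o(1)}$. A *cell* is a nonempty intersection $T$ of a final piece, a label class and a set $U_\tau$. We write $\tau_T$ for its scale.

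**Boundaries.** We have $\sqrt{L\ln N}=O(\alpha_k)$. Peeling is used only if $4k>e^{5h}$, and in that case $L^{3/4}=O(\alpha_k)$. Together with (5), the two lemmas give
$$\mathbb E\sum_T\tau_T^2\,\partial T=O(\alpha_k\lambda r).\tag{7}$$

**Weights.** Let $u$ be a regular vertex in a final piece. By (6), the vertices $v$ with $\langle z_u,z_v\rangle>1/2$ weigh at most 16. The other vertices in the cell of $u$ have expected weight at most $R_1N^{-1/6}\le1/2$. So this cell weighs at most 17 with probability at least $1/2$, and
$$\mathbb E\sum_{T:\,\omega(T)\le17}\omega(T)\ge c_1r/2.\tag{8}$$

**Swallowed sets.** Let $\mathrm{sw}(T)$ be the sum of $\tau_T^2\mu(F)$ over the sets $F\in\mathcal F$ that $T$ swallows. Write $\mathrm{mass}(F)=\sum_{u\in F}\mu_u\|x_u\|^2$. Each $F$ is swallowed by at most one cell. We divide the pairs $(F,\tau)$ into three types and bound their contributions to $\sum_T\mathrm{sw}(T)$.

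1. Pairs with $\tau^2\mu(F)\le200\kappa\,\mathrm{mass}(F)$ contribute at most $400\kappa r$, by a geometric sum over $\tau$ and (E1).
2. Pairs with $\mu(F\cap B_\tau)\ge\kappa\mu(F)$ contribute at most $r/(\kappa L)$, by (E3).
3. The remaining pairs contribute at most $16r/(\kappa C_1)$ in expectation, as we now show.

Suppose that $(F,\tau)$ is of the third type and that a cell $T\subseteq U_\tau$ swallows $F$. The regular vertices of $F\cap T$ form a set $F'$ with $\mu(F')\ge(1-2\kappa)\mu(F)$. In particular, $\tau^2\mu(F)\le2\omega(F\cap U_\tau)$.

Fix $u\in F'$, and let $F''=\{v\in F':\langle z_u,z_v\rangle>1/2\}$. We claim that $\mu(F'\setminus F'')\ge\kappa\mu(F)$. If not, then $\mu(F\setminus F'')\le3\kappa\mu(F)$ and $\sum_{v\in F''}\mu_v\langle x_v,z_u\rangle\ge\tau\mu(F)/8$. By (E1), the sum over $F\setminus F''$ cancels this one. Cauchy–Schwarz then gives
$$\tau^2\mu(F)^2/64\le3\kappa\mu(F)\,\mathrm{mass}(F),$$
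so the pair is of the first type, a contradiction.

It follows that the regular pairs $(u,v)$ in $F\cap U_\tau$ with $\langle z_u,z_v\rangle\le1/2$ and equal labels have $\sum\mu_u\mu_v\ge\kappa\mu(F)^2/2$. By Lemma 5.2 and Markov's inequality, this has probability at most $2/(\kappa C_1)$. Since $\sum_{F,\tau}2\omega(F\cap U_\tau)\le8r$, the bound for the third type follows. Altogether,
$$\mathbb E\sum_T\mathrm{sw}(T)\le c_1r/32.\tag{9}$$

**Counting.** Let $\psi=C_0\alpha_k\lambda$. For large $C_0$, inequalities (7)–(9) show that
$$\sum_{T:\,\omega(T)\le17}\Big(\omega(T)-4\,\mathrm{sw}(T)-\tau_T^2\,\partial T/\psi\Big)$$
has expectation at least $c_1r/4$. This sum never exceeds $4r$, so with constant probability it is at least $c_1r/8$. In that case at least $c_1r/136$ terms are positive. Since $\omega(T)\le\tau_T^2\mu(T)$, a cell with a positive term is fresh and has $\Phi(T)\le\psi$.

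Success can be checked in linear time, so $O(L)$ repetitions suffice. The embedding is supplied by Lemma 4.2. ∎

## 6 Clustering with exactly $k$ parts

Fresh sets may overlap the clusters that we already have. To resolve the overlaps cheaply, we keep every cluster in the following form.

**Definition 5 (Stable sets).** A nonempty set $F$ is *$\beta$-stable* if $w(S,V\setminus F)\le w(S,F\setminus S)+\beta\mu(S)$ for all $S\subseteq F$.

A $\beta$-stable set has $\Phi(F)\le\beta$, and it satisfies
$$\partial S\le2w(S,F\setminus S)+\beta\mu(S)\quad\text{for all }S\subseteq F.\tag{10}$$
Every set $T$ with $\Phi(T)<\beta$ contains a $\beta$-stable set. Indeed, let $F\subseteq T$ minimise $\partial F-\beta\mu(F)$. The minimum is negative, so $F\neq\emptyset$, and comparing $F$ with $F\setminus S$ gives stability. Finding $F$ is one minimum cut computation on the edges incident to $T$.

**Lemma 6.1 (Merging).** Let $\mathcal F$ be a family of $\beta$-stable sets. Suppose we are given $s$ disjoint fresh sets of conductance at most $\psi$, where $\psi>0$. In $m^{1+o(1)}+n^{1+o(1)}$ time we can find a family $\mathcal F'$ of $(\beta+9\psi/\kappa)$-stable sets with $s/2\le|\mathcal F'|-|\mathcal F|\le s$ and $|\mathcal F'\setminus\mathcal F|\le2s$.

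*Proof.* For each given set $T$, let $T_0=T\setminus\bigcup\mathcal F$. By stability,
$$\partial T_0\le w(T_0,V\setminus T)+\sum_{F\in\mathcal F}\big(w(T\cap F,F\setminus T)+\beta\mu(T\cap F)\big)\le\partial T+\beta\mu(T\setminus T_0).$$
If $\mu(T_0)\ge\mu(T)/2$, then $\Phi(T_0)\le\beta+2\psi$, and we add $T_0$ to the family.

Otherwise, by freshness, at least a quarter of the weight of $T$ lies in members of $\mathcal F$ that $T$ does not swallow. By averaging, one such $F$ meets $T$ and has $w(T\cap F,F\setminus T)\le4\psi\mu(T\cap F)$. We say that $T$ *claims* this $F$. By (10) and $\mu(F\setminus T)>\kappa\mu(F)$, both $F\cap T$ and $F\setminus T$ have conductance at most $\beta+8\psi/\kappa$.

If $F$ is claimed by exactly one $T$, replace it by $F\cap T$ and $F\setminus T$. If it is claimed by $a\ge2$ sets, replace it by its $a$ intersections with them, which gains $a-1\ge a/2$ sets. All resulting sets are disjoint. Finally, pass to a $(\beta+9\psi/\kappa)$-stable subset of each new set. ∎

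We now assemble the algorithm. If $G$ has at least $k$ components, grouping them gives a partition of cost zero, so assume that it has fewer. Let $\lambda_{\min}=1/(n\mu(V))$.

> **Algorithm 2: Normalised Cut$(G,k)$**
> 1. Let $\mathcal F=\emptyset$ and $\beta=0$.
> 2. While $|\mathcal F|<k$:
>    - Let $r=\lceil(k-|\mathcal F|)/2\rceil$ and $s=\lceil c_0r\rceil$.
>    - For $\lambda=\lambda_{\min},2\lambda_{\min},4\lambda_{\min},\dots$, run the algorithm of Lemma 5.4, aborting any run that exceeds its time bound. Stop as soon as it yields $s$ disjoint fresh sets of conductance at most $\psi=C_0\alpha_k\lambda$.
>    - Merge these $s$ sets into $\mathcal F$ by Lemma 6.1, and increase $\beta$ by $9\psi/\kappa$.
> 3. Add all uncovered vertices to the member of $\mathcal F$ of largest weight, and return the partition.

**Theorem 1.** Fix $\delta>0$. There is a randomised algorithm that takes a graph with $n$ vertices, $m$ edges and polynomially bounded positive integer weights, together with $2\le k\le n$, and runs in $\tilde O(m+n^{1+\delta})$ time. With high probability it returns a partition $\Pi$ into exactly $k$ nonempty sets with
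$$\mathrm{NC}(\Pi)\le O\big(\min\{\sqrt{\log n\log k},\ \log^{3/4}n\}\big)\cdot\mathrm{OPT}_k .$$

*Proof.* Let $\sigma_k$ be the minimum total conductance of a family of $k$ sets. Let $\phi_1\le\dots\le\phi_k$ be the conductances in a family attaining it. Since $G$ has fewer than $k$ components, $1/\mu(V)\le\sigma_k\le k\,\mathrm{OPT}_k$.

Let $e_i=k-|\mathcal F|$ at the start of round $i$, and let $s_i$ and $\lambda^{(i)}$ be the values used in that round. By Lemma 6.1,
$$0\le e_{i+1}\le e_i-s_i/2\le(1-c_0/4)e_i.$$
So there are $O(\log k)$ rounds, and the loop ends with exactly $k$ sets. In round $i$ we have $|\mathcal F|+r=k-\lfloor e_i/2\rfloor$, so the triple is feasible once $\lambda\ge\phi_{k-\lfloor e_i/2\rfloor}$. By Lemma 5.4, with high probability
$$\lambda^{(i)}\le\lambda_{\min}+2\phi_{k-\lfloor e_i/2\rfloor}.\tag{11}$$

Round $j$ creates at most $2s_j$ sets, each of conductance $O(\alpha_k)\sum_{i\le j}\lambda^{(i)}$. Also $\sum_{j\ge i}s_j\le2e_i$. Exchanging the order of summation, the final family satisfies
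$$\sum_{F\in\mathcal F}\Phi(F)=O(\alpha_k)\sum_ie_i\lambda^{(i)}.$$

We substitute (11). The terms with $\lambda_{\min}$ sum to $O(k\lambda_{\min})=O(\sigma_k)$. For the others, monotonicity of the $\phi_j$ gives
$$e_i\,\phi_{k-\lfloor e_i/2\rfloor}\le4\sum_{t=\lfloor e_i/4\rfloor}^{\lfloor e_i/2\rfloor}\phi_{k-t}.$$
An index $t$ occurs on the right only if $\max\{1,2t\}\le e_i<4t+4$. Since $e_i$ decreases geometrically, this holds in $O(1)$ rounds. Hence
$$\sum_{F\in\mathcal F}\Phi(F)=O(\alpha_k\sigma_k).\tag{12}$$

In step 3, the boundary of the enlarged set is at most the sum of the other boundaries, and its weight is at least that of each other set. So this step at most doubles the total conductance, which proves the ratio.

After sparsification, the algorithm makes $O(L^2)$ calls that each take $n^{1+O(\delta)}$ time. Rescaling $\delta$ completes the proof. ∎

**Corollary 2.** In $\tilde O(m+n^{1+\delta})$ time we can compute $O(\log n)$ families, and assign one of them to each $k\in\{2,\dots,n\}$, so that the following holds with high probability. For every $k$, the assigned family has at least $k$ members, and any $k$ of them, completed as in step 3, satisfy the bound of Theorem 1.

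*Proof.* If $G$ has $k_0$ components, they serve all $k\le k_0$. For $j>k_0$, let $v(j)$ be the total conductance of the family built in step 2 on input $j$. By (12), $v(j)\le C'\alpha_j\sigma_j$ for a constant $C'$, and this bound is nondecreasing in $j$. Put $v(k_0)=0$ and $v(n+1)=\infty$.

For each power of two $B$ in $[n^{-O(1)},n^{O(1)}]$, binary search finds an index $k_B$ with $v(k_B)\le B<v(k_B+1)$. This does not require $v$ to be monotone. Store the family for $k_B$. In total we run Algorithm 2 $O(L^2)$ times.

If $B\ge C'\alpha_k\sigma_k$, then $k_B\ge k$, since otherwise $v(k_B+1)\le B$. Assign to $k$ the family of the least $B$ with $k_B\ge k$. Its total conductance is $O(\alpha_k\sigma_k)$. ∎

## A Supplementary proofs

### Proof of Lemma 4.1

Let $a(t)=\mathrm{Tr}(f'(N-tB)B)$, so that $\mathrm{Tr}f(N)-\mathrm{Tr}f(N-B)=\int_0^1a(t)\,dt$. In an eigenbasis of $N-tB$ with eigenvalues $\nu_i$, the formula for the derivative of a matrix function gives
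$$-a'(t)=\sum_{i,j}\frac{f'(\nu_i)-f'(\nu_j)}{\nu_i-\nu_j}B_{ij}^2,$$
where the quotient means $f''(\nu_i)$ if $\nu_i=\nu_j$. Since $0\le f''\le f'$, each quotient is at most $f'(\nu_i)+f'(\nu_j)$. Hence $-a'(t)\le2\,\mathrm{Tr}(f'(N-tB)B^2)\le a(t)/2$. It follows that $a(t)\ge e^{-1/2}a(0)\ge0.6\,a(0)$ on $[0,1]$. ∎

### Proof of Lemma 5.2

Let $s=\sqrt{2\ln N}$. Draw Gaussian vectors $g_1,\dots,g_N$ and exponential variables $\epsilon_1,\dots,\epsilon_N$ of rate $2s$, all independent. Label $u$ by the index $i$ that maximises $Y_{g_i}(u)+\epsilon_i$.

By memorylessness, the probability that $i$ wins at $u$ by a margin greater than $t$ is at least $e^{-2st}$ times the probability that it wins. Summing over $i$, the margin is at most $t$ with probability at most $2st$. By Lemma 5.1(a), an edge $e$ at $u$ is cut only if the margin is at most $2\Lambda d_e$. This proves the first claim.

Now let $u,v$ be regular with $\langle z_u,z_v\rangle\le1/2$. Each of the following events fails with probability $O(1/N)$:

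- All $g_i$ are typical.
- $|E_u(g_i)|,|E_v(g_i)|\le s/100$ for all $i$. By Gaussian concentration, each of these inequalities fails with probability at most $2N^{-11}$.
- $\max_i\langle g_i,z_u\rangle\ge0.99s$, and likewise for $v$. Each index achieves this with probability at least $N^{-0.99}$.

If these events hold and both vertices have label $i$, then $\langle g_i,(z_u+z_v)/2\rangle+\epsilon_i\ge0.97s$. The Gaussian term has variance at most $3/4$, and $\mathbb Ee^{s\epsilon_i}=2$. So for a fixed $i$ this has probability at most $2e^{3s^2/8-0.97s^2}=2N^{-1.19}$. The total is $2N^{-0.19}+O(1/N)\le N^{-1/6}$. ∎

### Proof of Lemma 5.3

A random walk from one vertex can find one light set, but finding the sets one at a time is too slow. We run many walks superimposed in a single vector, and use a potential function to show that some number of walks gives a useful level set.

If $G'[U]$ has no edges, return the singletons, which weigh at most 4 by (6). Otherwise let $D=\mathrm{len}(U)$, and define
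$$\nu_u=\frac{\omega_u}R+\frac1{2D}\sum_{e\ni u}w'_ed_e,$$
where the sum is over edges of $G'[U]$. Then $\nu(U)=2$. Vertices with $\nu_u=0$ are isolated and weightless, and we ignore them.

We remove sets one after another for as long as the remainder $U'$ has $\omega(U')\ge R/2$. Let $\pi=\nu/\nu(U')$ on $U'$. Since $1/2\le\nu(U')\le2$, we have
$$\omega_u\le2R\pi_u,\qquad\sum_{e\ni u}w'_ed_e\le4D\pi_u,\qquad\pi_u\ge n^{-b},\tag{13}$$
for a constant $b$ depending only on $c$. It suffices to find $A\subseteq U'$ with
$$n^{-O(\delta)}\le\pi(A)\le1.5/K,\qquad w'(A,U'\setminus A)=O(L^{3/4})\,D\,\pi(A).\tag{14}$$
Indeed, $\pi(A)\le2\nu(A)$, so the values $\pi(A)$ sum to at most 4 over all removals. This bounds both the number of removals and their total cost.

**Step 1: the walk retains some correlation.** Inner products and norms of functions are taken in $L^2(\pi)$. Let $\mathcal L$ be the self-adjoint operator with quadratic form
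$$\mathcal D(y)=\frac1D\sum_{e=uv\subseteq U'}\frac{w'_e}{d_e}\,(y(u)-y(v))^2.$$
Put $\varepsilon=h/(256\Lambda^2L)$ and $J=(I+\varepsilon\mathcal L)^{-1}$. Then $J$ is a positive semi-definite Markov operator, reversible with respect to $\pi$.

Let $z'_u=\frac{\omega_u}{2R\pi_u}z_u$ and $y_g(u)=\langle g,z'_u\rangle$. By (6) and (13), $\|z'_u\|\le1$ and $\sum_u\pi_uz'_uz_u'^T\preceq(2/R)I$. Lemma 5.1 gives
$$\mathbb E\langle y_g,Y_g\rangle\ge1/8,\qquad\mathbb E\|Y_g\|^2\le1,\qquad\mathcal D(Y_g)\le\Lambda^2.$$
Let $\Pi_0$ project onto the eigenspaces of $\mathcal L$ with eigenvalue at most $256\Lambda^2$. Then $\|Y_g-\Pi_0Y_g\|\le1/16$. So $\mathbb E\langle\Pi_0y_g,Y_g\rangle\ge1/16$, and hence $\mathbb E\|\Pi_0y_g\|^2\ge1/256$. Since $J^L\succeq e^{-h}\Pi_0$,
$$\sum_{u,v}\pi_uJ^L(u,v)\langle z'_u,z'_v\rangle=\mathbb E\langle y_g,J^Ly_g\rangle\ge2\rho,\qquad\text{where }\rho=e^{-h}/512.$$

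Draw $u\sim\pi$ and $v\sim J^L(u,\cdot)$. With probability at least $\rho$, the vertex $v$ lies in the set $\{v:\langle z'_u,z'_v\rangle\ge\rho\}$. This set has $\pi$-measure at most $2/(R\rho^2)$. Write $p_u^t(v)=J^t(u,v)/\pi_v$. The part of the set on which $p_u^L\le4K$ receives probability at most $8K/(R\rho^2)$, which is at most $\rho/2$ because $K\le Re^{-4h}$. Thus
$$\Pr[p_u^L(v)>4K]\ge\rho/2.\tag{15}$$

**Step 2: superimposing walks.** Define
$$\chi(a)=\min\{1,\max\{0,a/K-1\}\},\qquad\Gamma(a)=\int_0^a\chi.$$
The function $\Gamma$ is convex. It equals $K\chi(a)^2/2$ for $a\le2K$, and $a-3K/2$ for $a\ge2K$.

For $s\in\{1,2,4,\dots\}$, let $p_{s,t}$ be the average of $p_u^t$ over $s$ independent samples $u\sim\pi$. By reversibility, $p_{s,t+1}=Jp_{s,t}$. Put
$$\Theta(s,t)=\mathbb E\sum_v\pi_v\Gamma(p_{s,t}(v)),\qquad\Theta(t)=\sum_ss^\delta\,\Theta(s,t).$$
Each $p_{s,t}(v)$ has mean 1 and variance at most $n^b/s$. Since $\Gamma(a)\le\min\{a,(a-1)^2\}$,
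$$\Theta(s,t)\le\min\{1,n^b/s\}.\tag{16}$$
So $\Theta(0)\le n^{O(1)}$. On the other hand, (15) gives $\Theta(L)\ge\Theta(1,L)\ge\rho/4$. By Jensen's inequality, $\Theta(t)$ is nonincreasing. Hence some $t\in\{1,\dots,L\}$ satisfies $\Theta(t-1)=O(\Theta(t))$. Fix this $t$, and let $y_s=\chi(p_{s,t})$.

We first bound the energies of the functions $y_s$. We have $p_{s,t-1}-p_{s,t}=\varepsilon\mathcal Lp_{s,t}$. Since $\Gamma$ is convex, and $\chi$ is nondecreasing and $1/K$-Lipschitz,
$$\Theta(s,t-1)-\Theta(s,t)\ge\varepsilon\,\mathbb E\langle y_s,\mathcal Lp_{s,t}\rangle\ge\varepsilon K\,\mathbb E\mathcal D(y_s).\tag{17}$$

Next we bound their norms. The function $p_{2s,t}$ is the average of two independent copies of $p_{s,t}$. Also $\Gamma$ is superadditive on $[0,\infty)$, and $\Gamma(a)-2\Gamma(a/2)\le2K\chi(a)^2$. Therefore
$$\Theta(s,t)-\Theta(2s,t)\le2K\,\mathbb E\|y_s\|^2.\tag{18}$$

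Let $\Sigma=\sum_ss^\delta\,\mathbb E\|y_s\|^2$. Summing (18) with weights $s^\delta$ gives $2K\Sigma\ge(1-2^{-\delta})\Theta(t)$. Summing (17) in the same way, we conclude that
$$\Sigma\ge\Omega(\rho/K)\ge n^{-2\delta},\qquad\sum_ss^\delta\,\mathbb E\mathcal D(y_s)=O(\Sigma/\varepsilon).\tag{19}$$

**Step 3: taking a level set.** Let $A_s=\{v:y_s(v)^2>\vartheta\}$, where $\vartheta$ is uniform in $[0,1]$. Then $\mathbb E\pi(A_s)=\mathbb E\|y_s\|^2$, and $\pi(A_s)\le1/K$ by Markov's inequality. Cauchy–Schwarz and (13) give
$$\mathbb E\,w'(A_s,U'\setminus A_s)=\mathbb E\sum_{e=uv}w'_e\,|y_s(u)^2-y_s(v)^2|\le D\sqrt{8\,\mathbb E\mathcal D(y_s)\,\mathbb E\|y_s\|^2}.$$
By (19) and a second application of Cauchy–Schwarz, there is a value $\psi'=O(D/\sqrt\varepsilon)=O(L^{3/4}D)$, known in advance, such that
$$\sum_ss^\delta\,\mathbb E\big[\pi(A_s)-w'(A_s,U'\setminus A_s)/\psi'\big]\ge\Sigma/2 .$$

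Since $\chi^2\le2\Gamma/K$, (16) shows that the terms with $s>n^{2b+2}$ contribute at most $O(1/n)$. So for some $s\le n^{2b+2}$, the bracket has expectation at least $2\zeta$, where $\zeta=n^{-O(\delta)}$. The bracket is at most 1, so with probability at least $\zeta$ it is at least $\zeta$. In that case $A_s$ satisfies (14).

The algorithm cycles through the $O(L^2)$ pairs $(s,t)$ until it finds a set satisfying (14). With high probability this takes $n^{O(\delta)}$ trials. Each trial draws one multinomial vector and solves at most $L$ diagonally dominant systems on $G'[U']$. Solving them to a small enough inverse-polynomial error changes the expectation of the bracket negligibly and keeps $\pi(A_s)\le1.5/K$. ∎
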